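# Wall Crossings Determine Minimax Regret in Polyhedral Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations of combinatorial problems often have losses that are affine on the regions of a fixed polyhedral partition. Li et al. (2026) bound regret in this setting by $\sqrt{(1+S)\,T\log V_{\max}}$, where $S$ counts changes of the active region and $V_{\max}$ bounds the vertices of a region. Their argument uses an oracle for the active region. It covers comparators that stay inside this region and move only when it changes. We remove the oracle and both restrictions. Consider comparators with $k\ge2$ constant pieces that cross $W$ walls apart from following the active region. For submodular losses on $n$ elements, we prove that the minimax regret is

$$\Theta\Big(\sqrt{T\,\min\big\{T,\ kn,\ k\log(n+1+S/k)+\sqrt{kW}\big\}}\Big).$$

The earlier rate is the case $k=1+S$, $W=0$. In general, region switches enter logarithmically and wall crossings through a fourth root. We also determine the minimax regret on every triangulation, and we attain the submodular rate in polynomial time up to logarithmic factors.

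## 1 Introduction

A learner that repeatedly selects a subset, such as a set of sensors or features, faces exponentially many actions. Good subsets are often prefixes of a ranking of the elements. The best prefix length may jump from one period to the next while the ranking drifts slowly. In the Lovász relaxation each ranking is a simplex, and swapping two neighbors in the ranking crosses one wall between simplices.

Generic methods do not see this structure. Their regret is of order $\sqrt{nT}$ against a fixed set [2], and $\sqrt{knT}$ against $k$ sets in succession [3, 4]. Li et al. [1] proposed to measure difficulty by the number $S$ of changes of the *active* region, which contains the current optimum. Their main theorem gives the rate $\sqrt{(1+S)T\log V_{\max}}$ by restarting multiplicative weights at each change.

That result leaves two questions. The first is whether every change of region must be paid for. The second is what can be guaranteed against a comparator outside the active region. Even the best fixed set need not lie in any region that is ever active.

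In this paper we answer both. We let the comparator walk through the partition, paying one unit per wall and returning to the active region for free. Every comparator has such a cost $W$. The learner never observes the walk.

The main finding is that hidden drift is cheap. A comparator may cross $\Theta(\log^2 n)$ walls per move, and so drift arbitrarily far over time, without raising the order of the regret. Region switches matter only through $\log(1+S/k)$.

Our contributions are as follows.

- We determine the minimax regret for submodular losses in all of $n,k,S,W,T$, up to absolute constants (Theorems 3.2 and 4.1).
- We prove an upper bound for every polyhedral partition that contains the bound of [1]. It is tight on every triangulation (Theorem 4.2), whereas the lower bound of [1] asserts only that some hard partition exists.
- We give oracle-free polynomial-time algorithms. One removes $S$ entirely for comparators inside the active region (Proposition 3.4). The other handles all comparators for submodular losses, within logarithmic factors of the optimal rate (Theorem 3.5).

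## 2 Problem Setup and Background

**Polyhedral Partitions.** A polytope $\mathcal X$ of positive dimension is subdivided, face to face, into finitely many full-dimensional polytopes called *regions*. Let $\mathcal V$ be the set of all their vertices and $V_{\max}$ the largest number in one region. A *wall* is a common facet of two regions. We write $\operatorname{dist}(R,R')$ for the least number of walls crossed in walking from $R$ to $R'$. The partition is a *triangulation* if all regions are simplices.

**Online Protocol.** The horizon $T$ is known. In round $t$ the learner chooses a distribution $p_t$ on $\mathcal V$. Only then does nature reveal a loss $\ell_t$ and an *active region* $R_t^\star$ containing a minimizer of $\ell_t$. The regret against $u=(u_1,\dots,u_T)\in\mathcal X^T$ is

$$\operatorname{Reg}_T(u)=\sum_{t=1}^T\big(\mathbb E_{v\sim p_t}\ell_t(v)-\ell_t(u_t)\big).$$

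We write $S=|\{t<T:R^\star_{t+1}\ne R^\star_t\}|$. This is the count called $\mathrm{RS}_T$ or $\mathrm{SC}_T$ in [1]. An *epoch* is a maximal interval on which $R_t^\star$ is constant.

**Assumption 2.1.** Each $\ell_t:\mathcal X\to[-1,1]$ is affine on every region.

Playing a point is a special case of the protocol, since a point is a mixture of the vertices of its region. For convex losses the learner may play the mean of $p_t$. All implied constants below are absolute.

**Lovász Extension.** For $x\in[0,1]^n$, let $\mu_x$ be the law of $\{i:x_i\ge\theta\}$ for $\theta$ uniform in $(0,1]$. A submodular $f_t:2^{[n]}\to[-1,1]$ has the convex extension $\ell_t(x)=\mathbb E_{A\sim\mu_x}f_t(A)$ [5]. Its regions are the *cells* $\{x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$, whose vertices are the $n+1$ prefixes of $\pi$. Here $\operatorname{dist}$ counts adjacent transpositions. The active cell sorts a minimizer, with ties broken by index. In the games of [1], the minimizing player faces this problem with $f_t=f^t(\cdot,y_t^\star)$.

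**The Earlier Benchmark.** The bounds of [1] are stated against the round-wise optimum, and in that form they fail. Take $f_t(A)=\sigma_t|A|/n$ with independent uniform signs $\sigma_t$. The minimizer is always $\emptyset$ or $[n]$, so $S=0$. Every learner has expected loss $0$, while the round-wise optimum has expected loss $-T/2$.

The argument of [1] does prove the bound against *epoch comparators*, which are constant on each epoch and lie in its active region. This is the statement we improve.

## 3 Wall Crossings Govern Regret

This section treats submodular losses. We define the complexity of a comparator, give the optimal bound, and then turn to efficient algorithms.

### 3.1 Moves and Crossings

**Definition 3.1 (Piece count and wall-crossing count).** Let $k(u)=1+|\{t<T:u_{t+1}\ne u_t\}|$ and

$$W(u)=\min\ \sum_{t=1}^T\min\big\{\operatorname{dist}(R_{t-1},R_t),\ \operatorname{dist}(R^\star_t,R_t)\big\}.$$

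The outer minimum is over regions $R_t\ni u_t$, and $R_0=R_1^\star$.

An epoch comparator has $k(u)\le1+S$ and $W(u)=0$, however far the active region jumps. For comparators that move a little in every round, we also use $P(u)=\sum_{t<T}\mathrm{TV}(\mu_{u_t},\mu_{u_{t+1}})$, which is at most $k(u)-1$.

**Relation to Existing Measures.** Tracking bounds for submodular losses have the form $\sqrt{T(n+\bar P)}$, where $\bar P$ is the Hamming path length [3]. A move inside one cell can have Hamming length $n$, so $\bar P$ can be of order $kn$ even when $W=0$. For $W=0$, tracking the pool of vertices seen so far [6, 7] gives regret $O(\sqrt{kT\log(nT)})$. That approach loses a logarithm of $T$ and does not cover $W>0$. For example, when $S=0$ and $W=k$, the bounds just cited guarantee only $\sqrt{knT}$, and ours is $\sqrt{kT\log n}$.

### 3.2 Optimal Rate: Itinerary Multiplicative Weights

The algorithm weights whole sequences of vertices, which we call *itineraries*. It favors those that can be traversed cheaply from an observed active cell. It needs no knowledge of $k$, $S$ or $W$.

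**Theorem 3.2 (Crossing-adaptive regret).** *For submodular losses, Itinerary MW guarantees, for all $u$ simultaneously and with $k=k(u)$, $W=W(u)$,*

$$\operatorname{Reg}_T(u)=O\Big(\sqrt{T\min\{T,\,kn,\,H\}}\Big),\qquad H=k\log\Big(n+1+\frac Sk\Big)+\sqrt{kW}.$$

*The same bound holds with $k=1+P(u)$.*

Two facts produce the term $\sqrt{kW}$. First, the cheapest walk along an itinerary is greedy, so the itinerary so far determines the current cell. Second, the sets at distance $w$ from a cell are encoded by their size and an integer partition of $w$. There are only $(n+1)e^{O(\sqrt w)}$ of them. The algorithm is in Appendix B and the proof in Appendix C.

**Corollary 3.3 (Extreme regimes).** *Against epoch comparators the regret is $O(\sqrt{(1+S)T\log(n+1)})$, with no oracle. If $S\le k\,n^{O(1)}$ and $W=O(k\log^2n)$, it is $O(\sqrt{kT\log(n+1)})$.*

### 3.3 Polynomial-Time Implementation

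Itinerary MW takes exponential time. For comparators inside the active region, the dyadic recursion of Pasteris et al. [4] gives a fast algorithm whose regret does not depend on $S$.

**Proposition 3.4 (Comparators in the active region).** *On any partition, an algorithm using $O(V_{\max}\log 2T)$ operations per round has $\operatorname{Reg}_T(u)=O(\sqrt{k(u)\,T\log V_{\max}})$ whenever $u_t\in R_t^\star$ for all $t$.*

For general comparators we learn the hidden ranking through a matrix relaxation. Let $L=1+\lceil\log_2\max\{n,T\}\rceil$, and let $\mathcal D$ be the family of dyadic subintervals of $[2^{L-1}]$. Each point lies in $L$ members of $\mathcal D$. Each prefix is a disjoint union of at most $L$ members, and each interval of at most $2L$.

Index the coordinates of $\mathbb R^d$ by $([n]\cup\{\mathrm{pos},\mathrm{time}\})\times\mathcal D$, and put

$$\phi_{i,t}=\sum_{J\ni i}e_{\mathrm{pos},J}+\sum_{J\ni t}e_{i,J},\qquad \xi_t=\sum_{J\ni t}e_{\mathrm{time},J}.$$

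**Algorithm 1 (Matrix learner).** The inputs are an order $\pi$, an interval $I$ of rounds, and a rate $\eta\le1/(2L)$. Relabel the elements so that $\pi$ is the identity, and start from $X=\mathrm{Id}/d$. For $t\in I$:

1. Set $z_{t,i}=\phi_{i,t}^\top X_t\xi_t$. Play $x_t$, obtained by clipping each coordinate of $z_t$ to $[0,1]$.
2. Let $4g_t$ be the gradient of $\ell_t$ on a cell containing $x_t$.
3. Set $\tilde g_{t,i}=g_{t,i}$ if $g_{t,i}(z_{t,i}-x_{t,i})\ge0$, and $\tilde g_{t,i}=0$ otherwise.
4. Set $\phi_t=\sum_i\tilde g_{t,i}\phi_{i,t}$ and $G_t=\frac12(\phi_t\xi_t^\top+\xi_t\phi_t^\top)$.
5. Update $X_{t+1}=\exp(\log X_t-\eta G_t-\eta^2G_t^2)$.

**Theorem 3.5 (Efficient regret).** *For submodular losses, an aggregate of polynomially many copies of Algorithm 1 guarantees, for all $u$,*

$$\operatorname{Reg}_T(u)=O\Big(L^{5/2}\sqrt{T\big(k+\sqrt{kW}\big)}\Big),\qquad k=1+P(u),\quad W=W(u).$$

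*It uses $\operatorname{poly}(n,T)$ function evaluations, real arithmetic operations and matrix exponentials.*

The proof replaces $W$ wall crossings by $O(\sqrt{kW})$ changes in the scores of single elements. Such a comparator is represented by a positive semidefinite matrix of small trace. Appendix C proves both results.

## 4 Lower Bounds and General Partitions

Let $\operatorname{Reg}^\star_T(k,S,W)$ be the minimax regret over sequences with at most $S$ switches and comparators with $k(u)\le k$ and $W(u)\le W$. In the lower bounds, $2\le k\le T$, $0\le S<T$ and $W\ge0$ are arbitrary integers.

### 4.1 Every Term Is Unavoidable

**Theorem 4.1 (Matching rate).** *For submodular losses and every $n\ge1$,*

$$\operatorname{Reg}^\star_T(k,S,W)=\Theta\Big(\sqrt{T\min\{T,\,kn,\,H\}}\Big).$$

*The lower bound holds for modular losses with unique minimizers.*

Each piece of the comparator hides a new secret. This can be a prefix of the active order, one of about $S/k$ recently displayed sets, or a subset of about $\sqrt{W/k}$ elements. Appendix D gives the constructions.

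### 4.2 A Characterization for Every Triangulation

The *cost* of an itinerary $\mathbf v\in\mathcal V^m$ from a region $R$ is

$$c_R(\mathbf v)=\min\Big\{\sum_{j=1}^m\operatorname{dist}(Q_{j-1},Q_j):\ Q_0=R,\ Q_j\ni v_j\text{ for }j\ge1\Big\}.$$

Define

$$N(m,w)=\max_R|\{\mathbf v\in\mathcal V^m:c_R(\mathbf v)\le w\}|,\qquad \Psi(k,W)=\max_{r\in[k]}\ r\log N\big(\lfloor k/r\rfloor,W/r\big).$$

Both depend only on the partition and are nondecreasing in each argument.

**Theorem 4.2 (Regret on fixed partitions).** *Let*

$$\Phi(k,S,W)=\min\big\{T,\ k\log|\mathcal V|,\ k\log(1+S/k)+\Psi(k,W)\big\}.$$

*On every partition, Itinerary MW has $\operatorname{Reg}_T(u)=O\big(\sqrt{T\,\Phi(k(u),S,W(u))}\big)$ for all $u$. On every triangulation, over the losses of Assumption 2.1,*

$$\operatorname{Reg}^\star_T(k,S,W)=\Theta\big(\sqrt{T\,\Phi(k,S,W)}\big).$$

We have $\Psi(k,0)=k\log V_{\max}$ and $k\log(1+S/k)\le S$. For epoch comparators the theorem therefore gives the bound $O(\sqrt{(1+S)T\log V_{\max}})$ of [1].

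### 4.3 From the Experts Regime to the OCO Regime

The geometry of the partition sets the price of a crossing.

**Proposition 4.3 (Growth of $\Psi$).**

*(a) If every region has at most $\Delta$ walls, then $\Psi(k,W)\le(k+W)\log(V_{\max}+\Delta)$.*

*(b) For each $W$, some triangulated polygon has $\Psi(k,W)\ge W\log2$.*

*(c) Lovász cells satisfy $\Psi(k,W)\le k\log(n+1)+3\sqrt{kW}$. So does any integer box in $\mathbb R^n$ cut by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$, whatever its side lengths.*

The second partition in (c) is the one used to extend $L^\natural$-convex functions. The proof is in Appendix A.

For submodular losses, suppose $S\le k\,n^{O(1)}$ and $T\ge kn$. Theorem 4.1 then gives three regimes.

| Crossings per piece | Minimax regret |
|---|---|
| $W/k\lesssim\log^2n$ | $\sqrt{kT\log n}$ |
| $\log^2n\lesssim W/k\lesssim n^2$ | $\sqrt T\,(kW)^{1/4}$ |
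| $W/k\gtrsim n^2$ | $\sqrt{knT}$ |

Region switches alone reach the last rate only when $S/k$ is exponential in $n$.

## 5 Conclusion

We determined the minimax regret of polyhedral online learning in terms of comparator moves, region switches and wall crossings. The rate of [1] describes comparators that move at every switch and never leave the active region. Outside that case, switches have logarithmic cost and the cost of drift depends on the partition. On Lovász cells it is a fourth root, and a polynomial-time learner nearly attains it.

## Limitations

The algorithm with the exact rate is inefficient, and we do not know whether the extra logarithms in Theorem 3.5 can be removed. The lower bound for general triangulations may use nonconvex losses, though Theorem 4.1 uses affine ones. We assume full information and treat only the minimizing player of a game. We report no experiments.

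## Appendix A: Structural Foundations

### A.1 Reduction to Vertex Comparators

**Lemma A.1.** *A regret bound that is nondecreasing in $k$ and $W$ extends from vertex-valued comparators to all comparators. On Lovász cells, if it is also concave in $k$, it holds with $k=1+P(u)$.*

*Proof.* On each piece, $u_t$ lies in the relative interior of one face $F$ of the subdivision. Every region containing $u_t$ contains $F$, and the losses are affine on $F$. Replace $u_t$ on that piece by the best vertex of $F$ for the piece. This does not increase the total loss, $k$ or $W$.

For the second claim, form a Markov chain $A_t\sim\mu_{u_t}$ by coupling consecutive laws maximally. Then $\mathbb E\,k(A)=1+P(u)$ and $\mathbb Ef_t(A_t)=\ell_t(u_t)$. A cell containing $u_t$ contains all its level sets, so $W(A)\le W(u)$. Apply the bound to $A$ and use Jensen's inequality. ∎

### A.2 Decomposition into Runs

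**Lemma A.2.** *The pieces of a vertex-valued $u$ can be grouped into consecutive runs, with itineraries $\mathbf v^a$ and anchor rounds $s_1<s_2<\cdots$, such that $s_a$ is at most the first round of run $a$ and*

$$\sum_a c_{R^\star_{s_a}}(\mathbf v^a)\le W(u).$$

*Proof.* Take optimal regions $R_t$ in Definition 3.1, and let $w_t$ be the $t$-th summand. Call $t$ a *return* if $w_t=\operatorname{dist}(R_t^\star,R_t)$. Round 1 is a return. Let $t_j$ be the first round of piece $j$, and set $t_0=0$.

Piece $j$ opens a run if $(t_{j-1},t_j]$ contains a return, and the last such return $s$ is its anchor. In that case the triangle inequality gives $\operatorname{dist}(R_s^\star,R_{t_j})\le\sum_{t=s}^{t_j}w_t$. Otherwise it gives $\operatorname{dist}(R_{t_{j-1}},R_{t_j})\le\sum_{t_{j-1}<t\le t_j}w_t$. Use the regions $R_{t_j}$ in the definition of cost and sum over $j$. ∎

**Lemma A.3.** *If integers $k_a\ge1$ and $w_a\ge0$ satisfy $\sum k_a\le k$ and $\sum w_a\le W$, then $\sum_a\log N(k_a,w_a)\le4\Psi(k,W)$.*

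*Proof.* Let $\gamma_a=\max\{k_a/k,\,w_a/W\}\in(0,1]$, reading $0/0$ as $0$. The integer $r=\lfloor1/\gamma_a\rfloor$ lies in $[k]$ and is at least $1/(2\gamma_a)$. It satisfies $k_a\le\lfloor k/r\rfloor$ and $w_a\le W/r$. Hence $\log N(k_a,w_a)\le\Psi/r\le2\gamma_a\Psi$. Finally, $\sum_a\gamma_a\le2$. ∎

### A.3 Proof of Proposition 4.3

**Part (a).** Each instruction either crosses a numbered wall or outputs a numbered vertex of the current region. An itinerary of length $m$ and cost at most $w$ consists of the first $m$ outputs of some string of $m+\lfloor w\rfloor$ instructions. So $N(m,w)\le(V_{\max}+\Delta)^{m+w}$.

**Part (b).** Triangulate a convex polygon so that the dual graph is a complete binary tree of depth $W$. Each of the $2^W$ leaf triangles has a vertex of its own, at cost $W$ from the root.

**Part (c), Step 1: The greedy walk is cheapest.** Both partitions are cut out by hyperplanes. Crossing a wall changes the side of exactly one hyperplane. Let $\operatorname{sep}(R,v)$ count the hyperplanes that strictly separate $v$ from the interior of $R$.

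For $x$ interior to $R$ and small $\varepsilon>0$, let $v\cdot R$ be the region containing $v+\varepsilon(x-v)$. This is Tits's gate projection [9]. The hyperplanes separating $R$ from $v\cdot R$ are exactly those counted by $\operatorname{sep}(R,v)$.

Given $\mathbf v$, set $\Gamma_0=R$ and $\Gamma_j=v_j\cdot\Gamma_{j-1}$. Let $(Q_j)$ attain $c_R(\mathbf v)$, and fix a hyperplane. If $\Gamma$ changes side at step $j$, then $v_j$ lies strictly on the new side, so $Q_j$ is on that side too. Since $Q_0=\Gamma_0$, the walk $Q$ changes side at least as often as $\Gamma$. Summing over hyperplanes gives

$$c_R(\mathbf v)\ge\sum_{j=1}^m\operatorname{sep}(\Gamma_{j-1},v_j).$$

For $\beta>0$, put $Z(\beta)=\max_R\sum_ve^{-\beta\operatorname{sep}(R,v)}$. The region $\Gamma_{j-1}$ depends only on $R$ and $v_1,\dots,v_{j-1}$. Summing $e^{-\beta c_R(\mathbf v)}$ over $v_m$, then $v_{m-1}$, and so on, we obtain

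$$N(m,w)\le e^{\beta w}Z(\beta)^m.\tag{1}$$

**Step 2: Integer partitions.** On Lovász cells, $\operatorname{sep}(\pi,A)$ counts the pairs in which a nonmember of $A$ precedes a member. Record for each member how many nonmembers precede it. The nonzero records form an integer partition of $\operatorname{sep}(\pi,A)$, and together with $|A|$ they determine $A$. Therefore

$$Z(\beta)\le(n+1)\prod_{i\ge1}(1-e^{-\beta i})^{-1}.\tag{2}$$

The regions of the box are alcoves of the affine Weyl group $\tilde A_n$. Its vertices fall into $n+1$ types. Those of one type correspond to cosets of a copy of the symmetric group $\mathfrak S_{n+1}$, and $\operatorname{sep}$ is the length of the shortest coset representative. Bott's formula [10] states that these lengths have generating function $\prod_{i=1}^n(1-q^i)^{-1}$. So (2) holds here as well.

**Step 3: Optimization.** The logarithm of the product in (2) is

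$$\sum_{j\ge1}\frac1{j(e^{\beta j}-1)}\le\frac{\pi^2}{6\beta}\le\frac2\beta.$$

Take $\beta=\sqrt{m/w}$ in (1), or let $\beta\to\infty$ if $w=0$. This gives $\log N(m,w)\le m\log(n+1)+3\sqrt{mw}$. The right side is homogeneous of degree one, so the same bound holds for $\Psi$. ∎

## Appendix B: Algorithms

### B.1 Aggregation

We use the Prod algorithm with one learning rate per expert [11].

**Lemma B.1.** *Suppose each expert $e$ proposes distributions during a known interval $I_e$ and has prior weight $\exp(-\lambda_e)<1$, with total weight at most 1. There is a learner whose regret to each $e$ on $I_e$ is at most $4\sqrt{\lambda_e|I_e|}$.*

*Proof.* Let $\eta_e=\min\{1/2,\sqrt{\lambda_e/|I_e|}\}$, and start the weights $\omega_e$ at the prior. Mix the current proposals in proportion to $\eta_e\omega_e$, playing arbitrarily if there are none. Let $r_{e,t}\in[-1,1]$ be half the difference between the learner's loss and that of $e$. For $t\in I_e$, multiply $\omega_e$ by $1+\eta_er_{e,t}$.

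The total weight is conserved, so $\omega_e\le1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\sum_tr_{e,t}\le\lambda_e/\eta_e+\eta_e|I_e|$. This equals $2\sqrt{\lambda_e|I_e|}$ if $\lambda_e\le|I_e|/4$. Otherwise $\sum_t r_{e,t}\le|I_e|\le2\sqrt{\lambda_e|I_e|}$. ∎

### B.2 Itinerary MW

The algorithm applies Lemma B.1 to the following experts, all active on $[T]$. An expert consists of a length, a list and a schedule. Its prior is the product of the weights given below.

**Length.** This is an integer $k\in[T]$, with weight $2^{-k}$.

**List.** The expert describes $k$ vertices in one of two ways, each with weight $1/2$.

- An *explicit* list is an element of $\mathcal V^k$, with weight $|\mathcal V|^{-k}$.
- An *anchored* list has a composition $k=\sum_ak_a$, with weight $2^{1-k}$. Each part has integers $0\le\delta_a<T$ and $1\le\rho_a\le|\mathcal V|^{k_a}$, with weight $\nu(1+\delta_a)\nu(\rho_a)$, where $\nu(i)=1/(i(i+1))$.

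Part $a$ of an anchored list denotes the $\rho_a$-th cheapest itinerary of length $k_a$ from the active region of epoch $1+\delta_1+\dots+\delta_a$. Ties are broken in a fixed way. Until that region has been revealed, these entries stand for a default vertex.

**Schedule.** Split $[T]$ into $k$ fixed consecutive nonempty blocks of length at most $\tau=\lceil T/k\rceil$. A schedule is a sequence $1\le j_1\le\dots\le j_k\le j_{k+1}=k$, with weight $4^{-k}$. There are at most $4^k$ schedules.

In block $b$ the expert mixes the $m_b=j_{b+1}-j_b+1$ list entries numbered $j_b,\dots,j_{b+1}$. It chooses the mixture by projected gradient descent on the simplex, with step $1/\sqrt\tau$.

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of the Upper Bound in Theorem 4.2, and of Theorem 3.2

By Lemma A.1 we may assume that $u$ is vertex-valued. Write $k=k(u)$ and $W=W(u)$.

**Step 1: A good expert.** Take an expert whose list is the itinerary of $u$. Let $j_b$ be the index of the piece containing the first round of block $b$. On a subinterval $I$ of block $b$, the standard gradient descent bound against any one entry is $\sqrt\tau+m_b|I|/(2\sqrt\tau)$. This uses that the simplex has squared diameter at most 2 and the gradients have squared norm at most $m_b$.

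Block $b$ meets at most $m_b$ pieces, and $\sum_bm_b\le2k$. So the expert's regret to the correct entries is at most

$$\sum_b\tfrac32m_b\sqrt\tau\le3\sqrt{2kT}.$$

For an anchored list, use the runs and anchors of Lemma A.2. The correct entry then equals $u_t$, except possibly in the first round of a run. These rounds cost at most $2k\le2\sqrt{kT}$.

**Step 2: Its prior.** The explicit list has $\lambda=O(k\log|\mathcal V|)$. The anchored list has

$$\lambda\le O(k)+2\sum_a\log(1+\delta_a)+2\sum_a\log\rho_a.$$

There are at most $k$ runs and $\sum_a\delta_a\le S$. By concavity, the first sum is at most $k\log(1+S/k)$. If run $a$ has cost $w_a$, then $\rho_a\le N(k_a,w_a)$. By Lemma A.3 the second sum is at most $4\Psi(k,W)$. Also $\Psi(k,W)\ge k\log2$, which absorbs the $O(k)$ term.

**Step 3: Conclusion.** Lemma B.1 and the trivial bound $2T$ give regret $O(\sqrt{T\Phi})$. On Lovász cells, substitute $|\mathcal V|=2^n$ and Proposition 4.3(c) to obtain Theorem 3.2. The function $H$ is nondecreasing and concave in $k$, so Lemma A.1 gives the version with $1+P(u)$. ∎

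### C.2 Proof of Proposition 3.4

Pad the horizon to a power of two with zero losses, keeping the last region and comparator. For a dyadic interval $J$, let $\mathcal B_J$ play arbitrarily in the first round of $J$. It then runs Lemma B.1 with a uniform prior on the vertices of that round's active region. If $u$ is constant on $J$, its value lies in this region. In that case $\mathcal B_J$ has regret at most $2+4\sqrt{|J|\log V_{\max}}$.

Let $\mathcal A_J=\mathcal B_J$ if $|J|=1$. Otherwise $\mathcal A_J$ aggregates two experts with equal priors: $\mathcal B_J$, and the learners $\mathcal A$ of the two halves of $J$ run in succession. Play $\mathcal A_{[T]}$. Only $O(\log2T)$ intervals are active in a round.

Unroll the recursion until $u$ is constant on each interval reached. Every visited interval contributes $O(\sqrt{|J|\log V_{\max}})$. At most $\min\{2^i,2k\}$ intervals are visited at depth $i$, and

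$$\sum_{i\ge0}\min\{2^i,2k\}\sqrt{T/2^i}=O(\sqrt{kT}).\qquad∎$$

### C.3 Proof of Theorem 3.5

**Proof strategy.** We first analyze Algorithm 1 on an interval $I$. Suppose $u$ follows an itinerary $A_1,\dots,A_m$ there, where $m\le T$ and some pieces may be empty. Let $w$ be its cost from the identity order, and put $K=m+\sqrt{mw}$. We express the sets through rarely changing scores, encode the scores in a matrix, and bound the regret against that matrix. We then combine runs.

**Step 1: Few score changes.** We claim that there are maps $r_j:[n]\to[n]$, with $r_0(i)=i$, such that

$$A_j=\{i:r_j(i)\le|A_j|\},\qquad|\{(i,j):r_j(i)\ne r_{j-1}(i)\}|\le6\sqrt{mw}.\tag{3}$$

If $w=0$, take $r_j=r_0$. Otherwise let $\operatorname{pos}_j(i)$ be the position of $i$ in the $j$-th cell of a cheapest walk. Then $A_j=\{i:\operatorname{pos}_j(i)\le|A_j|\}$, and the positions move by at most $2w$ in total.

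Let $b=\sqrt{w/m}$ and keep stored positions, starting from $q_0(i)=i$. Refresh $q_j(i)$ to $\operatorname{pos}_j(i)$ if this differs from $q_{j-1}(i)$ by more than $b$. Otherwise leave it unchanged. There are at most $2w/b$ refreshes, and $|q_j(i)-\operatorname{pos}_j(i)|\le\lfloor b\rfloor$ always holds.

The test $q_j(i)\le|A_j|$ can therefore misclassify $i$ only if

$$|A_j|-\lfloor b\rfloor<\operatorname{pos}_j(i)\le|A_j|+\lfloor b\rfloor.$$

Set $r_j(i)=\operatorname{pos}_j(i)$ for these at most $2b$ elements, and $r_j(i)=q_j(i)$ for the rest. The number of changes is at most $2w/b+4bm=6\sqrt{mw}$.

**Step 2: A matrix of small trace.** Let $\mathcal D_j$ be a partition of the prefix $\{1,\dots,|A_j|\}$ into at most $L$ dyadic intervals, and let $\mathcal U=\bigcup_j\mathcal D_j$. In $\mathbb R^{\mathcal U}$ define

$$\mathbf a(r)=\sum_{J\in\mathcal U,\ J\ni r}e_J,\qquad\mathbf b_j=\sum_{J\in\mathcal D_j}e_J.$$

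These are 0/1 vectors of squared norm at most $L$, and $\langle\mathbf a(r),\mathbf b_j\rangle=\mathbf 1[r\le|A_j|]$. Define a linear map $Y:\mathbb R^d\to\mathbb R^{\mathcal U}$ by the following columns, with all others zero.

- Column $(\mathrm{pos},J)$ is $e_J$ for $J\in\mathcal U$.
- Split the rounds of piece $j$ into at most $2L$ dyadic intervals $J$. For each, column $(\mathrm{time},J)$ is $\mathbf b_j$.
- Take each maximal interval of rounds on which element $i$ has a constant score $r\ne i$. Split it into at most $2L$ dyadic intervals $J$. For each, column $(i,J)$ is $\mathbf a(r)-\mathbf a(i)$.

For $t$ in piece $j$ we have $Y\xi_t=\mathbf b_j$ and $Y\phi_{i,t}=\mathbf a(r_j(i))$. So $U=Y^\top Y$ satisfies $\phi_{i,t}^\top U\xi_t=u_{t,i}$. By (3), the third item involves at most $6\sqrt{mw}$ maximal intervals. Summing squared column norms gives

$$\operatorname{tr}U\le mL+2mL^2+24L^2\sqrt{mw}\le B:=24L^2K.$$

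**Step 3: Linearization.** We recall why $\|g_t\|_1\le1$; see [12]. The vector $4g_t$ lies in the base polytope of $f_t-f_t(\emptyset)$. That is, its sum over a set $A$ is at most $f_t(A)-f_t(\emptyset)$, with equality for $A=[n]$. If $A^+$ is its positive support, then

$$\|4g_t\|_1\le2f_t(A^+)-f_t(\emptyset)-f_t([n])\le4.$$

Next, $g_{t,i}(x_{t,i}-u_{t,i})\le\tilde g_{t,i}(z_{t,i}-u_{t,i})$. This is immediate when $g_{t,i}(z_{t,i}-x_{t,i})\ge0$. Otherwise, either $x_{t,i}=1$ and $g_{t,i}<0$, or $x_{t,i}=0$ and $g_{t,i}>0$. The left side is then nonpositive and the right side is zero. By convexity,

$$\ell_t(x_t)-\ell_t(u_t)\le4\langle\tilde g_t,z_t-u_t\rangle=4\langle X_t-U,G_t\rangle.\tag{4}$$

We have $\phi_t\perp\xi_t$, $\|\phi_t\|^2\le2L$ and $\|\xi_t\|^2=L$. Also $\|Y\phi_t\|^2\le L$ and $\|Y\xi_t\|^2\le L$. Hence $\|G_t\|\le L$ and

$$\langle U,G_t^2\rangle=\tfrac14\big(\|\xi_t\|^2\|Y\phi_t\|^2+\|\phi_t\|^2\|Y\xi_t\|^2\big)\le L^2.$$

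**Step 4: Matrix regret.** For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. With the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric matrices, this gives

$$\operatorname{tr}X_{t+1}\le\operatorname{tr}X_t-\eta\langle X_t,G_t\rangle.$$

So the final matrix $X$ satisfies $\eta\sum_t\langle X_t,G_t\rangle\le1-\operatorname{tr}X$.

Klein's inequality states that $\operatorname{tr}(U\log U-U\log X-U+X)\ge0$. Here $\operatorname{tr}(U\log U)\le B\log B$, and $\log X=-(\log d)\,\mathrm{Id}-\sum_t(\eta G_t+\eta^2G_t^2)$. Substituting yields

$$\sum_{t\in I}\langle X_t-U,G_t\rangle\le\frac{1+B\log(dB)}\eta+\eta L^2|I|.$$

Since $m\le T$ and $w\le mn^2$, we have $\log(dB)=O(L)$. By (4), the regret on $I$ is $O(L^3K/\eta+\eta L^2|I|)$.

Consider the grid $\eta\in\{2^{-j}/(2L):0\le j\le L\}$. If $|I|\ge4L^3K$, some grid point is within a factor 2 of $\sqrt{LK/|I|}$. It gives regret $O(L^{5/2}\sqrt{K|I|})$. Otherwise the trivial bound $2|I|$ is at most of that order.

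**Step 5: Aggregation across runs.** Create a copy of Algorithm 1 for each round $s$, interval $I\subseteq(s,T]$ and grid point $\eta$. It uses the order of $R_s^\star$, which is known before $I$ begins. Aggregate the proposals $\mu_{x_t}$ by Lemma B.1, giving each copy prior weight $1/(T^3(L+1))$.

Decompose a vertex-valued $u$ by Lemma A.2. Suppose run $a$ has $T_a$ rounds, $k_a$ pieces and cost $w_a$, and put $K_a=k_a+\sqrt{k_aw_a}$. Its first round costs at most 2. On its remaining rounds, compare with the best copy anchored at $s_a$. The regret on the run is then $O(L^{5/2}\sqrt{K_aT_a})$.

By Cauchy–Schwarz, $\sum_aK_a\le k+\sqrt{kW}$, and again by Cauchy–Schwarz,

$$\sum_a\sqrt{K_aT_a}\le\sqrt{T\big(k+\sqrt{kW}\big)}.$$

Lemma A.1 completes the proof. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 From Binary Tests to Regret

We adapt the block construction of [13]. Fix a region $R$ of a triangulation and two of its vertices, $v^0$ and $v^1$. A *test* is a function $h:\mathcal V\to\{0,1\}$ with $h(v^0)=0$ and $h(v^1)=1$, extended affinely to each simplex.

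To play a test, nature uses the losses $\sigma_th$ for several rounds, with independent uniform signs. It declares $R$ active, which is valid because $v^0$ or $v^1$ is a minimizer. The *answer* is 1 if $\sum\sigma_t<0$, and 0 otherwise.

A *stage* plays tests adaptively and then selects a vertex $v$ such that $h(v)$ equals the answer to each of them. Any family of $2^m$ vertices can be *offered* in a stage of $m$ tests. For $m=0$ no test is needed. For $m\ge1$, label the family bijectively by $\{0,1\}^m$, giving $v^0$ and $v^1$ the labels $0^m$ and $1^m$ if they are present. Each coordinate of the label extends to a test.

**Lemma D.1.** *Consider an adaptive sequence of stages that always contains at least $D$ tests and inserts at most $T/2$ zero-loss rounds. Suppose that, for all answers and test durations, there are at most $S$ switches and some comparator within the budgets $k,W$ plays each selected vertex throughout its stage. Then*

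$$\operatorname{Reg}_T^\star(k,S,W)\ge\tfrac18\sqrt{T\min\{T,D\}}.$$

*Proof.* We may take $D$ to be a positive integer. Put $T'=\lceil T/2\rceil$, $D'=\min\{D,T'\}$ and $\tau=\lfloor T'/D'\rfloor\ge T'/(2D')$. Play the first $D'$ tests for $\tau$ rounds each, and later tests for no rounds. Fill the horizon with zero losses, keeping the last region and comparator.

Every learner has expected loss 0. On each played test the comparator has loss $\min\{0,\sum\sigma_t\}$. Khintchine's inequality gives $\mathbb E|\sum\sigma_t|\ge\sqrt{\tau/2}$. So the expected regret is at least

$$\tfrac12D'\sqrt{\tau/2}\ge\tfrac14\sqrt{D'T'}\ge\tfrac18\sqrt{T\min\{T,D\}}.\qquad∎$$

### D.2 Proof of the Lower Bound in Theorem 4.2

**Baseline.** Keep $R$ active and offer $\{v^0,v^1\}$ in each of $k$ stages. This gives $D=k$ with no switches or crossings.

**Crossings.** Let $r$ attain $\Psi(k,W)$, put $m=\lfloor k/r\rfloor$, and let $R$ attain $N=N(m,W/r)$. Keep $R$ active. Arrange the $N$ itineraries in their prefix tree.

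Give each leaf the value $D(x)=0$. For any other node $x$, let $D(x)$ be the largest $j+D'$, over integers $j,D'\ge0$, such that at least $2^j$ children have value at least $D'$. Offer $2^j$ such children and continue from the selected one. This plays at least $D(\mathrm{root})$ tests.

A node $x$ of height $h$ has at most $2^h4^{D(x)}$ leaves below it. Indeed, its $i$-th best child has value at most $D(x)-\lfloor\log_2i\rfloor$. Since $\sum_{i\ge1}4^{-\lfloor\log_2i\rfloor}=2$, the claim follows by induction. Hence $D(\mathrm{root})\ge(\log_2N-m)/2$.

Repeat the procedure $r$ times. In each repetition the comparator returns to $R$ for free and follows an itinerary of cost at most $W/r$. By the triangle inequality, skipping stages that have no rounds does not raise this cost. The budgets are met, with $D\ge(\Psi-k)/2$. The better of this construction and the baseline has $D\ge\Psi/3$.

**Switches.** We seek $D=\Omega(k\log\min\{|\mathcal V|,1+S/k\})$. For $S<8k$ the baseline suffices. Otherwise let $m=\lfloor\log_2\min\{|\mathcal V|,S/(2k)\}\rfloor\ge1$, and fix a family $F$ of $2^m$ vertices.

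Begin with one zero-loss round in which $R$ is active. Then repeat the following $k-1$ times. Use $2^m$ zero-loss rounds whose active regions contain the members of $F$ in turn, and then offer $F$. There are at most $k2^m\le S/2\le T/2$ zero-loss rounds, and at most $(k-1)(2^m+1)\le S$ switches.

The comparator starts at $v^0$. In each repetition it moves to the vertex that will be selected, in the round when that vertex is displayed. It keeps the displayed region until its next move. It has at most $k$ pieces and $W(u)=0$. Since $(y/2)^2\ge1+y$ for $y=S/k\ge8$, the count $D=(k-1)m$ has the required order.

**Combination.** The better of the two constructions has

$$D=\Omega\big(\min\{k\log|\mathcal V|,\ k\log(1+S/k)+\Psi\}\big).$$

Lemma D.1 completes the proof. ∎

### D.3 Proof of Theorem 4.1

The upper bound is Theorem 3.2. For the lower bound, let $R$ be the identity cell, $v^0=\emptyset$ and $v^1=[n]$. We use only the coordinate tests $h(x)=x_i$, so all losses are modular.

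**Prefixes.** Let $m=\lfloor\log_2(n+1)\rfloor$. Each of $k$ stages performs binary search among the prefixes $[j]$ with $0\le j<2^m$. The test $x_i$ asks whether $j\ge i$. This gives $D=km$ with no switches or crossings.

**Crossings.** Let $m=\lfloor\min\{n,\sqrt{W/k}\}\rfloor$. Each of $k$ stages offers all subsets of $[m]$, using the tests $x_1,\dots,x_m$. Each such subset lies in a cell within $m^2$ walls of $R$, so the comparator has $W(u)\le km^2\le W$. This gives $D=km$. If $m=0$, then $\sqrt{kW}<k$ and the prefix construction suffices. Either way, $D=\Omega(\min\{kn,\sqrt{kW}\})$.

**Switches.** Use the switch construction of Appendix D.2, with $F$ the subsets of $[m]$. Display each set by the cell that sorts it, with ties broken by index. This gives $D=\Omega(\min\{kn,k\log(1+S/k)\})$.

The best of the three constructions has $D=\Omega(\min\{kn,H\})$, and Lemma D.1 applies.

**Unique minimizers.** Let $A_t^\circ$ be $\emptyset$ in a test round with $\sigma_t=1$, and $[n]$ when $\sigma_t=-1$. In a zero-loss round let it be the displayed set. If none is displayed, let it be $A^\circ_{t-1}$, with $A_0^\circ=\emptyset$. Replace $f_t(A)$ by

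$$(1-\varepsilon)f_t(A)+\varepsilon\,|A\triangle A_t^\circ|/n.$$

This loss is modular and takes values in $[-1,1]$. Its unique minimizer $A_t^\circ$ yields the declared active cell. It reveals nothing about future signs, and it changes the regret of any play by at most $4\varepsilon T$. Let $\varepsilon\to0$. ∎

## Appendix E: Extended Related Work

**Tracking and switching experts.** Weighting sequences of experts goes back to Fixed-Share [6]. Mourtada and Maillard [7] treat growing pools of experts under exp-concave losses. Ding et al. [14] bound regret by the degree of a graph of allowed transitions, in the spirit of Proposition 4.3(a). Pasteris et al. [4] remove the $\log T$ factor from unconstrained switching regret. The vertices of an itinerary are linked through a hidden region, so Itinerary MW removes that factor with a coarse schedule instead.

**Moving comparators.** The passage from switches to total variation in Lemma A.1 follows an idea of Luo and Schapire [8]. Wang, Zhao and Zhou [15] extend that idea to polytopes.

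**Online matrix prediction.** Hazan, Kale and Shalev-Shwartz [16] learn a fixed unknown order by decomposing the triangular matrix. Herbster, Pasteris and Tse [17] encode switching through a kernel on time. Algorithm 1 combines these ideas with the score representation (3), which lets the order itself drift. Its update is matrix exponentiated gradient [18] with the second-order correction of [19]. The clipping step is a coordinatewise variant of the constraint reduction in [20].
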